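# Catalytic black box work extraction under thermal operations: a half-dimension threshold for equally spaced levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A correlated catalyst makes it possible to extract the full free energy from one copy of a known state. We ask how much of this survives in the black box setting of Watanabe and Takagi, where one finite-dimensional catalyst must be returned exactly for every state in a set and the error must be arbitrarily small. We prove an upper bound, valid for every finite-dimensional Hamiltonian, that arises when the affine hull of the box meets one of its own time translates in a full-rank state. For commensurate Hamiltonians and boxes containing a full-rank state, we give an algebraic condition under which thermal operations extract the least free energy in the affine hull. For $d$ equally spaced levels these results meet at a threshold. Almost every box of fewer than $d^2/2$ states yields that positive amount of work. Almost every box of more than $d^2/2$ states yields nothing once it is brought close enough to equilibrium. We also solve the qubit problem apart from two boundary cases.

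***Introduction.—*** The work that can be drawn from a quantum system depends on what is known about it. Watanabe and Takagi [1] formalized this through a black box: a known set $S$ of states, all of which must be served by one protocol. They expressed the one-shot work as a composite hypothesis testing divergence. They also showed that the many-copy rate is the least free energy in $S$ for i.i.d. inputs, and in its convex hull for tensor-product inputs. Later work strengthened the many-copy theory [2,3]. With one copy, however, the work vanishes with the error as soon as the box contains a full-rank state.

For a known state this limitation can be removed. A catalyst that may become correlated with the output recovers the many-copy rate [4] in one shot [5,6]. Such catalysts also overcome most of the restrictions due to energetic coherence [7,8]. These catalysts are tuned to the input. At the other extreme, Son *et al.* [9] showed that a catalyst returned on a whole neighborhood of the input gives Gibbs-preserving operations no advantage. Catalysts for intermediate sets of inputs are discussed in Ref. [10, Sec. III.G], but we know of no result determining their power under thermal operations.

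Here, we study how far catalysts can improve one-shot black box work extraction by thermal operations. Using coherence requires a phase reference, and the box must keep this reference in repair without revealing which state was supplied. We identify a geometric obstruction to doing so. It applies even when every state in the affine hull is coherent, so it goes beyond the no-broadcasting theorem for coherence [11]. We then construct a protocol that succeeds under an algebraic condition excluding the obstruction. For equally spaced levels, the two results show that a typical box near equilibrium is useful precisely when it fixes more than about half of the parameters of the state.

***Thermodynamic operations.—*** All systems are finite dimensional. We set $\beta=1$ and use natural logarithms. The system has dimension $d\ge2$, Hamiltonian $H$ with ground energy zero, and Gibbs state $\tau=e^{-H}/Z$. Time evolution of any system is denoted by $\mathcal U_t$, and pinching onto the energy eigenspaces by $\mathcal P$.

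Thermal operations (TO) append a Gibbs state, apply an energy-conserving unitary and discard a subsystem. As in Ref. [3], limits of such channels are included. They form a subclass of the Gibbs-preserving covariant operations (GPC).

***Catalytic black box work extraction.—*** We use the work storage of Ref. [12], also discussed in Ref. [1, Appendix A]. It is a qubit with Hamiltonian $W|1\rangle\langle1|$ that starts in $|0\rangle$.

**Definition 1.** The work $W\ge0$ is *extractable* from $S$ under a class $\mathbb O$ if, for every $\varepsilon>0$, there are a catalyst state $\omega$ and an operation $\Lambda\in\mathbb O$ with the following property. For all $\rho\in S$, the output $\Lambda(\rho\otimes\omega\otimes|0\rangle\langle0|)$ has catalyst marginal exactly $\omega$, and its storage qubit is in $|1\rangle$ with probability at least $1-\varepsilon$. The supremum of such $W$ is $W^{\rm cat}_{\mathbb O}(S)$.

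Let $\operatorname{aff}S$ be the real affine hull of $S$. For an affine space $\mathcal A$ of unit-trace Hermitian operators, put
$$F(\mathcal A)=\min\{D(\rho\|\tau):\rho\in\mathcal A,\ \rho\ge0\}.$$

***Upper bound under Gibbs-preserving covariant operations.—*** The bound is expressed through the following enlargement of the affine hull.

**Definition 2.** The *clock hull* $\operatorname{clk}S$ is the smallest affine space $\mathcal K\supset S$ such that $\mathcal U_t\mathcal K=\mathcal K$ whenever $\mathcal K\cap\mathcal U_t\mathcal K$ contains a full-rank state.

The defining property is preserved by intersections, so the clock hull exists. (Proof of the next result in Appendix A.)

**Theorem 3.** For every Hamiltonian and every black box,
$$W^{\rm cat}_{\rm TO}(S)\le W^{\rm cat}_{\rm GPC}(S)\le F(\operatorname{clk}S)\le F(\operatorname{aff}S).$$

For example, let $S=\{\rho,\mathcal U_t\rho\}$ with $\rho>0$, and suppose $e^{i\nu t}\ne1$ for all nonzero Bohr frequencies $\nu$. Then $\operatorname{clk}S$ is invariant under $\mathcal U_t$. It therefore contains the limit $\mathcal P(\rho)$ of the averages of $\mathcal U_{kt}\rho$. Thus an arbitrarily small uncertainty in the preparation time limits the work to $D(\mathcal P(\rho)\|\tau)$.

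***Catalytic work extraction under thermal operations.—*** Call $H$ *commensurate* if $H=EQ$, where $E>0$ and $Q=\sum_iq_i|i\rangle\langle i|$ has integer entries $q_i\ge q_0=0$. Every operator then splits into modes, $X=\sum_\nu X^{(\nu)}$, with $[Q,X^{(\nu)}]=\nu X^{(\nu)}$.

**Definition 4.** Let $\mathcal L$ be the complex span of $S$. The box is *rigid* if none of the maps
$$X\mapsto z^QXz^{-Q}\ \ (z\in\mathbb C\setminus\{0,1\}),\qquad X\mapsto[Q,X],\qquad X\mapsto\sum_\nu\operatorname{sgn}(\nu)X^{(\nu)}$$
sends a nonzero element of $\mathcal L$ into $\mathcal L$.

The first map is time evolution continued to complex times. The other two control its behavior near time zero and at infinity. (Proof of the next result in Appendices B and C.)

**Theorem 5.** Let $H$ be commensurate and let $\operatorname{aff}S$ contain a full-rank state. Suppose that $S$ is rigid, or that the state attaining $F(\operatorname{aff}S)$ commutes with $H$. Then
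$$W^{\rm cat}_{\rm TO}(S)=W^{\rm cat}_{\rm GPC}(S)=F(\operatorname{aff}S).$$

The protocol is tuned to the minimizing state, which is the maximum-entropy guess of Jaynes [13]. Its average work is the same throughout the box. Coherence is accessed through a ladder-type reference, following Åberg and Korzekwa *et al.* [14]. The new difficulty is to make the joint state of all auxiliary systems exactly independent of the input.

***A half-dimension threshold.—*** Let $S_\lambda=\{\lambda\rho+(1-\lambda)\tau:\rho\in S\}$ be the partially thermalized box. Below, "almost every" refers to Lebesgue measure on $s$-tuples of states. (Proof in Appendix D.1.)

**Theorem 6.**

(a) Let $H$ be commensurate, and put $\kappa=\min_{p\ge2}\#\{(i,j):p\nmid q_i-q_j\}$. If $s<d^2/2$ and $s\le\kappa$, then almost every box of $s$ states satisfies
$$W^{\rm cat}_{\rm TO}(S_\lambda)=F(\operatorname{aff}S_\lambda)>0\qquad\text{for all }\lambda\in(0,1].$$

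(b) Let $H$ be any nondegenerate Hamiltonian. If $s>d^2/2$, then almost every box of $s$ states satisfies
$$W^{\rm cat}_{\rm GPC}(S_\lambda)=0\qquad\text{for all sufficiently small }\lambda>0.$$

For equally spaced levels $q_i=i$, the condition $s\le\kappa$ follows from $s<d^2/2$.

Both sides of the threshold are effects of coherence. If $H$ is nondegenerate and $s\ge d$, the affine hull of a typical pinched box contains $\tau$, so a protocol that starts by pinching extracts nothing. On the other side, for $s<d^2$ a typical box in (b) still has $F(\operatorname{aff}S_\lambda)>0$, and all its many-copy rates in Ref. [1] are positive.

***Qubit black boxes.—*** Draw the Bloch ball with the energy axis vertical. (Proof in Appendix D.2.)

**Theorem 7.** Let $S$ be a black box for a qubit with $H\ne0$. Assume that $\operatorname{aff}S$ is neither a single pure state nor a non-vertical line through a pole. Then $W^{\rm cat}_{\rm TO}(S)=W^{\rm cat}_{\rm GPC}(S)$, and this value is

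1. $F(\operatorname{aff}S)$ if $\operatorname{aff}S$ is a point, or a non-horizontal line that misses the segment joining the poles;
2. $D(\mathcal P(\rho)\|\tau)$, for any $\rho\in S$, if $\operatorname{aff}S$ is a horizontal line or plane;
3. zero otherwise.

***Conclusion.—*** Catalysts can raise the one-shot black box work under thermal operations from zero to the least free energy in the affine hull. They cannot do better, and time translations can prevent them from doing this well. We have not determined the work for every box. Among the remaining cases are $s=d^2/2$ for even $d\ge4$, boxes above the threshold that are far from equilibrium, and achievability for incommensurate spectra. Our construction uses the purity of the initial storage state, and we have not optimized the size of the catalyst.

# Appendices

## Appendix A: Upper bound under Gibbs-preserving covariant operations (Proof of Theorem 3)

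We use the structure theorem for fixed points of a channel $T$ [15], which also underlies Ref. [11]. Let $\mathcal R$ be the sum of all minimal nonzero subspaces invariant under the Kraus operators of $T$. There is a decomposition $\mathcal R=\bigoplus_aA_a\otimes B_a$ with two properties:

- The restricted Kraus operators generate the $*$-algebra $\bigoplus_aI_{A_a}\otimes\mathcal B(B_a)$.
- The fixed states of $T$ are the states $\bigoplus_a\alpha_a\otimes\xi_a$, where the $\alpha_a\ge0$ are arbitrary and the states $\xi_a$ are determined by $T$.

**Lemma S.1.** Suppose $\operatorname{aff}S\cap\mathcal U_t(\operatorname{aff}S)$ contains a full-rank state $\sigma$. Then every GPC protocol for $S$ also serves $\mathcal U_tS$, with the same catalyst and error.

*Proof.* Let $T_{\rho,b}$ be the map induced on the catalyst by input $\rho$ and storage outcome $b$, and put $T_\rho=T_{\rho,0}+T_{\rho,1}$. Covariance gives
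$$T_{\mathcal U_t\rho,b}\circ\mathcal U_t=\mathcal U_t\circ T_{\rho,b}.$$
Hence $\omega'=\mathcal U_t\omega$ is a catalyst for $\mathcal U_tS$, with the same error. By linearity, $T_\sigma$ fixes both $\omega$ and $\omega'$.

The span of the Kraus operators of $T_\rho$ is the same for all full-rank $\rho$, and it contains the Kraus operators of every $T_{\rho,b}$. It is invariant under time evolution, since $T_{I/d}$ is covariant.

Apply the structure theorem to $T_\sigma$. Time evolution preserves $\mathcal R$ and the algebra. It permutes the finitely many minimal central projections continuously, so it fixes each of them. Consequently
$$\omega=\bigoplus_a\alpha_a\otimes\xi_a,\qquad\omega'=\bigoplus_a\alpha'_a\otimes\xi_a,\qquad\operatorname{Tr}\alpha_a=\operatorname{Tr}\alpha'_a.$$

On each block, every $T_{\rho,b}$ acts only on the factor $B_a$. Therefore $T_\rho$ fixes $\omega$ exactly when it fixes $\omega'$, and the outcome probabilities for $\omega$ and $\omega'$ agree. ∎

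*Proof of Theorem 3.* Let $W$ be extractable under GPC. Whenever Lemma S.1 applies and enlarges the affine hull, replace $S$ by $S\cup\mathcal U_tS$. Each enlargement stays inside the clock hull and increases the dimension. The process therefore ends with a box whose affine hull is $\operatorname{clk}S$.

A state $\rho\in\operatorname{clk}S$ is an affine combination of finitely many states of this box, with coefficients independent of the protocol. By linearity, as in Ref. [9], the catalyst is returned on input $\rho$ as well, and the error is at most $C\varepsilon$ for a constant $C$.

Apply monotonicity and superadditivity of the relative entropy to the Gibbs state. The catalyst terms cancel, leaving
$$D(\rho\|\tau)\ge(1-C\varepsilon)W-h_2(C\varepsilon)$$
for small $\varepsilon$, where $h_2$ is the binary entropy. Let $\varepsilon\to0$. ∎

## Appendix B: A steady source of known coherence

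In Appendices B and C the Hamiltonian is commensurate.

### 1. Reduction to linear equations

For finite $\Omega\subset\mathbb Z$, let $\mathbb C^\Omega$ have levels $|m\rangle$ of energy $Em$. Put $\Pi=I-|0\rangle\langle0|$ and $|e\rangle=\sum_{m\in\Omega}|m\rangle$. For an operator $A$ on the system and $\mathbb C^\Omega$, write $A(\rho)=\operatorname{Tr}_{\rm sys}[(\rho\otimes I)A]$.

**Definition S.2.** The box $S$ *drives a clock* if there are $\Omega\supset\{0,1\}$, an energy-conserving operator $A$, and $P>0$ such that
$$(I\otimes\Pi)(A+A^\dagger)(I\otimes\Pi)=P\otimes\Pi,\qquad\Pi A(\rho)|e\rangle=0\quad\text{for all }\rho\in S.$$

**Lemma S.3.** Every rigid box drives a clock.

*Proof.* Take $\Omega=\{-\ell,\dots,\ell\}$ and $A=I+iK$, with $K$ Hermitian and energy conserving. The blocks $K_{mm'}=K_{m'm}^\dagger$ are arbitrary operators of mode $m'-m$. We need
$$\sum_{m'}\operatorname{Tr}(XK_{mm'})=i\operatorname{Tr}X\qquad(X\in\mathcal L,\ m\ne0).$$
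We show that, for large $\ell$, the left-hand sides can be made equal to any prescribed linear functionals on $\mathcal L$.

Suppose not. Then there is a nonzero family $Z_m\in\mathcal L$, with $Z_0=0$, such that $\operatorname{Im}\sum_{m,m'}\operatorname{Tr}(Z_mK_{mm'})=0$ for every $K$. This is equivalent to
$$Z_m^{(\nu)}=(Z_{m-\nu}^\dagger)^{(\nu)}\qquad\text{whenever }m,\ m-\nu\in\Omega.\tag{B1}$$
It suffices to prove that, for large $\ell$, every $\mathcal L$-valued solution of (B1) is constant in $m$.

*Unique continuation.* Let $q=\max_iq_i$. Suppose a solution vanishes at the $q$ sites preceding $m$. Then $Z_m$ has no positive modes, and $Z_m^{(0)}$ is Hermitian. The third map of Definition 4 therefore sends $Z_m+Z_m^\dagger\in\mathcal L$ to $Z_m^\dagger-Z_m\in\mathcal L$. By rigidity both vanish, so $Z_m=0$. The same argument works in the other direction.

A solution is thus determined by its values on $\{-q,\dots,q\}$. The real vector spaces of possible values decrease with $\ell$ and eventually stabilize. Hence, for large $\ell$, every solution extends to $\mathbb Z$, and the solutions on $\mathbb Z$ form a finite-dimensional space.

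*Solutions on $\mathbb Z$.* The complexification of this space consists of the pairs of $\mathcal L$-valued sequences with
$$Z_m^{(\nu)}=Z'^{(\nu)}_{m-\nu}.$$
The real solutions are the fixed points of $(Z,Z')\mapsto(Z'^\dagger,Z^\dagger)$. The shift in $m$ acts invertibly on the complexified space.

An eigenvector of the shift has the form $(z^mX,z^mX')$, where $X\ne0$ and $X'=z^QXz^{-Q}$. Rigidity forces $z=1$.

A nontrivial Jordan block would give a solution $(mX+Y,\,mX+Y')$ with $X\ne0$. The equation then reads $[Q,X]=Y'-Y\in\mathcal L$, which rigidity also excludes. The shift is therefore the identity, and all solutions are constant. ∎

### 2. Construction of the source

**Lemma S.4.** Suppose $S$ drives a clock. On $V=\mathbb C^\Omega\oplus\mathbb C|*\rangle$, with $|*\rangle$ of energy zero, there are states $\xi,\xi'$, a number $\gamma\in(0,1)$, and a covariant channel $\Gamma$ such that
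$$\Gamma(\rho\otimes\xi)=\xi'\quad(\rho\in S),\qquad\xi=(1-\gamma)\xi'+\gamma|*\rangle\langle*|,\qquad\langle1|\xi'|0\rangle\ne0.$$

*Proof.* Put $B=(I\otimes\Pi)(I-tA)(I\otimes\Pi)$ and $\gamma=t^2$. Since $B^\dagger B=(I-tP)\otimes\Pi+O(t^2)$, we have $\|B\|\le1-\gamma$ for small $t>0$.

Let $\Gamma_0$ apply the single Kraus operator $B/(1-\gamma)+I\otimes|0\rangle\langle0|$ and discard the system. This map is covariant and trace nonincreasing.

Set $|v\rangle=\Pi|e\rangle$ and $X=|v\rangle\langle0|+|0\rangle\langle v|$. For $\rho\in S$, Definition S.2 gives
$$(1-\gamma)\Gamma_0(\rho\otimes X)=X+\Theta_1(\rho),\qquad\Theta_1(\rho)=t\,\Pi A(\rho)|0\rangle\langle0|+\text{h.c.}$$
We regard $\Theta_1$ as a covariant Hermiticity-preserving linear map. Next define
$$\Theta_0(\rho)=\operatorname{Tr}(\rho)I-(1-\gamma)\Gamma_0(\rho\otimes I).$$
Its output is block diagonal, with blocks $t\operatorname{Tr}(P\rho)\Pi+O(t^2)$ and $\gamma\operatorname{Tr}(\rho)|0\rangle\langle0|$. Its Choi matrix is therefore positive definite for small $t$.

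Fix such a $t$. Choose $c$ so large that $\Theta=c\Theta_0-\Theta_1$ is completely positive and $Y=cI+X\ge0$. Then
$$(1-\gamma)\Gamma_0(\rho\otimes Y)+\Theta(\rho)=Y\qquad(\rho\in S).\tag{B2}$$

Let $\xi=\mu Y+(1-\mu\operatorname{Tr}Y)|*\rangle\langle*|$, with $\mu>0$ small. The channel $\Gamma$ first checks whether $V$ is in $|*\rangle$. If it is not, $\Gamma$ applies $\Gamma_0$. If it is, $\Gamma$ applies
$$\frac{\mu}{(1-\gamma)(1-\mu\operatorname{Tr}Y)}\,\Theta$$
to the system, which is trace nonincreasing for small $\mu$. In both cases the missing trace is sent to $|*\rangle$.

Equation (B2) and trace preservation give $(1-\gamma)\Gamma(\rho\otimes\xi)+\gamma|*\rangle\langle*|=\xi$. Thus $\xi'=\Gamma(\rho\otimes\xi)$ is independent of $\rho\in S$, and $\langle1|\xi'|0\rangle=\mu/(1-\gamma)$. ∎

## Appendix C: Work extraction under thermal operations (Proof of Theorem 5)

### 1. Elementary operations

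We use three standard facts.

**(T1)** Thermal operations are closed under composition and mixing. They are also closed under conditioning on a projective measurement of a control register that commutes with its Hamiltonian [1, Appendices D and E.2]. For the latter, one pinches the control register and applies a controlled unitary, so the register can be kept.

**(T2)** A Gibbs-preserving stochastic matrix, acting by measurement and preparation in an energy eigenbasis, is a thermal operation [12,16]. It suffices to specify transition probabilities $t(b|a)$ on a subset of inputs, subject to
$$\sum_at(b|a)e^{-E_a}\le e^{-E_b}\qquad\text{for all }b.$$
The remaining inputs are sent to the normalized deficit.

**(T3)** Each outcome of a covariant instrument has Kraus operators that shift the energy by definite amounts [17]. Consequently the instrument can be realized by an energy-conserving unitary and an ancilla that starts in an energy eigenstate and is read in its energy basis. The ancilla can be chosen to depend only on the Hamiltonians and the number of outcomes. Its dimension is proportional to that number, and its energies are bounded independently of it.

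The catalyst contains a classical *ladder*, whose position $x$ has energy $hx$. We use the following version of the fluctuating-work condition of Ref. [18]. Suppose a transition and real numbers $w(a)$ satisfy
$$\sum_at(b|a)e^{-E_a+w(a)}\le e^{-E_b}\qquad\text{for all }b.\tag{C1}$$
Raise the ladder by a random integer $k\in\{\lfloor w(a)/h\rfloor-1,\lfloor w(a)/h\rfloor\}$, with the mean of $hk$ equal to $w(a)-h$. Since $hk\le w(a)$, this is a thermal operation by (T2), away from the ends of the ladder. We call it a *transition with work $w(a)$*.

### 2. The work step

The *reference* has levels $0,\dots,N-1$ with spacing $E$. For a state $\zeta$ of the reference, define
$$c_m(\zeta)=\sum_x\langle x|\zeta|x-m\rangle,\qquad\Delta_m=\sum_x|x\rangle\langle x-m|,\qquad\mathcal F(\zeta)=\frac1N\sum_mc_m(\zeta)\Delta_m,$$
omitting terms with indices out of range. Then $c_m(\mathcal F\zeta)=(1-|m|/N)c_m(\zeta)$ for $|m|<N$. Define $\rho^\zeta$ by $\rho^\zeta_{ij}=\rho_{ij}\,c_{q_j-q_i}(\zeta)$.

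**Lemma S.5.** Let $\sigma>0$ be a state on $\mathbb C^d$ and let $u\ge0$. There is a thermal operation that takes the storage from $|0\rangle$ to $|1\rangle$, restores its pure ancillas, and applies a covariant instrument $\{\Lambda_k\}$ to the system and reference while raising the ladder by $k$. For every $\rho$ and every $\zeta$ with uniform diagonal,
$$\sum_k\Lambda_k(\rho\otimes\zeta)=\mathcal F(\zeta),$$
$$h\sum_kk\operatorname{Tr}\Lambda_k(\rho\otimes\zeta)=\operatorname{Tr}[\rho^\zeta\log\sigma]-\operatorname{Tr}[\rho\log\tau]-W-u-3h.$$
The ladder never moves by more than $L$ steps, where $L$ depends only on $H,N,h,W$ and on upper bounds for $u$ and $\|\log\sigma\|$.

*Proof.* Use a degenerate $d$-level ancilla $D$ and a buffer with levels $|b\rangle$ of energy $Eb$. Both start in $|0\rangle$.

1. Draw $y\in\{0,\dots,N-1\}$ uniformly. Apply an energy-conserving unitary extending
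$$|i\rangle_{\rm sys}|x\rangle_{\rm ref}|0\rangle_D|0\rangle_{\rm buf}\mapsto|0\rangle_{\rm sys}|x'\rangle_{\rm ref}|i\rangle_D|b\rangle_{\rm buf},$$
where $x'=(x+q_i+y)\bmod N$ and $b=x+q_i-x'$.
2. Given $y$, the value $b$ is a function of $(i,x')$. Condition on this function, and reset the buffer by a transition with work $Eb$.
3. Measure $D$ in an eigenbasis of $\sigma$. Reset it with work $\log\sigma_j$, where $\sigma_j$ is the observed eigenvalue.
4. Take the system from $|0\rangle$ to $\tau$ and the storage from $|0\rangle$ to $|1\rangle$, with work $\log Z-W-u$. Discard the system.

Each transition satisfies (C1), so the whole procedure is thermal. It commutes with ladder shifts, and the ladder stays classical. It therefore induces a covariant instrument.

Consider the input $|i\rangle\langle j|\otimes|x\rangle\langle\tilde x|$, and put $m=x+q_i-\tilde x-q_j$. This term survives step 2 exactly when the two buffer values agree, that is, when $x'-\tilde x'=m$. Averaging over $y$ gives $|i\rangle\langle j|_D\otimes\Delta_m/N$. The marginals after step 2 are thus $\mathcal F(\zeta)$ on the reference and $\rho^\zeta$ on $D$.

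The reference has uniform diagonal before and after, so the mean of $Eb$ is $\operatorname{Tr}\rho H$. Adding the means of the three transitions proves the second formula. ∎

### 3. Implementing covariant instruments

A rarely used covariant instrument can be paid for by occasionally leaving the storage uncharged.

Consider a *machine* with a classical label, a ladder position $x\in\{-M,\dots,M\}$, and a quantum register. The label `work`, used only for $|x|\le M-L$, executes Lemma S.5. Every other label $p$ executes a covariant instrument on the system and part of the register. This instrument may depend on $x$. It has at most $o_p$ outcomes, and its outcome determines a ladder jump of at most $L_p$ steps.

The next label is drawn from a distribution that depends on the old label and the new position. After a label $p$, it may also depend on the outcome.

**Lemma S.6.** Suppose positive operators $\Phi_{c,x}$ on the register, indexed by label and position, form a family invariant under one step for every $\rho\in S$. Put $|\Phi_c|=\sum_x\operatorname{Tr}\Phi_{c,x}$. Then a thermal operation extracts $W$ from $S$ with exact return of the catalyst and error at most
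$$\sum_p(T_p+1)\frac{|\Phi_p|}{|\Phi_{\tt work}|},\qquad T_p\le C_p(1+L_p+\log o_p).$$
The constant $C_p$ depends only on $W$, $h$, the number of labels, and the Hamiltonians of the systems on which $p$ acts.

*Proof.* Let $Z_W=1+e^{-W}$. Give `work` energy zero. Replace each label $p$ by labels $(p,j)$, $0\le j\le T_p$, of energy $j\log Z_W$. A round has two stages.

In the first stage, conditioned on the label, we execute the work step at `work`. At $(p,T_p)$ we apply the $x$-dependent unitary from (T3), with an ancilla $A_p$. At the other labels we do nothing.

The second stage is one classical transition on the label, the ladder, the ancillas $A_p$ and the storage:

- From `work`, the storage is in $|1\rangle$, and we draw the next label among those of energy zero.
- From $(p,j)$ with $j<T_p$, we pass to $(p,j+1)$ and take the storage from $|0\rangle$ to its Gibbs state.
- From $(p,T_p)$, we read and reset $A_p$, make the jump, and draw the next label among those of energy zero. The storage remains in $|0\rangle$.

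The three rules have disjoint outputs, so (T2) can be checked separately. It is immediate for the first two. For the third, the Gibbs weight flowing into any output, divided by the weight of that output, is at most
$$\sum_p(2L_p+1)(\dim A_p)\,e^{hL_p+\|H_{A_p}\|}Z_W^{-T_p}.$$
This is at most one for $T_p$ of the stated size.

Give the catalyst the operator $\Phi_{{\tt work},x}$ at $({\tt work},x)$ and the operator $\Phi_{p,x}$ at every $((p,j),x)$. Put all ancillas in their initial states and normalize. The resulting state is invariant for every $\rho\in S$. The storage is charged whenever the label is `work`. ∎

### 4. Construction of the protocol

The following statement, together with Lemma S.3 and Theorem 3, proves Theorem 5.

**Proposition S.7.** Let $\operatorname{aff}S$ contain a full-rank state, and let $\rho_*$ attain $F=F(\operatorname{aff}S)$. If $S$ drives a clock, or if $[\rho_*,H]=0$, then every $W\in(0,F)$ is extractable under thermal operations.

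*Proof.* The state $\rho_*$ has full rank, since otherwise moving toward a full-rank state would decrease the relative entropy with infinite slope. Stationarity at $\rho_*$ gives the Pythagorean identity [13]
$$\operatorname{Tr}\rho(\log\rho_*-\log\tau)=F\qquad(\rho\in S).\tag{C2}$$
Put $h=(F-W)/6$ and $q=\max_iq_i$. Assume first that $S$ drives a clock.

*Step 1: refreshing the reference.* Take $n$ copies of the register $V$ of Lemma S.4. Since $\langle1|\xi'|0\rangle\ne0$, measuring the two quadratures of $|1\rangle\langle0|$ estimates $t$ modulo $2\pi/E$ from $(\mathcal U_t\xi')^{\otimes n}$. The estimate is consistent, uniformly in $t$.

Prepare the uniform superposition of $r$ levels of spacing $E$, evolved by the estimate. Averaging this procedure over time translations makes it a covariant channel. On input $\xi'^{\otimes n}$ it produces a state $\varphi$ with uniform diagonal. For $|m|\le q$, the numbers $c_m(\varphi)$ are arbitrarily close to one when $r$ and $n$ are large.

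Let $N$ be a multiple of $r$. Writing $x=rx_1+x_2$ splits the reference into a coarse and a fine factor. Let $\mathcal G$ replace the fine factor by $\varphi$. For $0<m<r$ and every $\zeta$,
$$|c_m(\mathcal G\zeta)-c_m(\varphi)|\le|c_{m-r}(\varphi)|\le m/r.$$

For $\eta,\delta\in(0,1)$, choose a state $\zeta$ with uniform diagonal satisfying
$$(1+2\delta+\eta)\zeta=(1+\delta)\mathcal F\zeta+\delta I/N+\eta\,\mathcal G\zeta.\tag{C3}$$
It exists because the normalized right-hand side is a channel that preserves uniform diagonals. For $0<|m|\le q$,
$$c_m(\zeta)=\frac{\eta\,c_m(\mathcal G\zeta)}{\eta+\delta+(1+\delta)|m|/N}.$$
These numbers are close to one when $r$, $n$, $\eta N$ and $\eta/\delta$ are large.

*Step 2: making the mean jump zero.* Define the Hermitian matrix
$$G_{ji}=(\log\rho_*)_{ji}/c_{q_j-q_i}(\zeta),$$
and put $\sigma=e^G/\operatorname{Tr}e^G$. Then
$$\operatorname{Tr}[\rho^\zeta\log\sigma]=\operatorname{Tr}[\rho\log\rho_*]-\log\operatorname{Tr}e^G.$$
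By Step 1 we can ensure $\|G-\log\rho_*\|\le h$, and hence $|\log\operatorname{Tr}e^G|\le h$.

Apply Lemma S.5 with $u=3h-\log\operatorname{Tr}e^G\ge0$. Writing $p_k(\rho)=\operatorname{Tr}\Lambda_k(\rho\otimes\zeta)$, Eq. (C2) gives
$$\sum_kk\,p_k(\rho)=0\qquad(\rho\in S).\tag{C4}$$
The jump bound $L\ge1$ can be chosen independently of $\delta$.

*Step 3: the invariant family.* For $M\ge L$ and $|x|\le M$, put
$$f(x)=M^2-x^2+8LM/\delta.$$
Call $x$ *inner* if $|x|\le M-L$.

We describe the flow through a hub, which stands for the random choice of the next label. At position $x$ the hub holds the operator
$$(1+2\delta+\eta)f(x)\,\zeta\otimes|*\rangle\langle*|^{\otimes n}.$$
It distributes its weight as follows.

| Next label | Inner $x$ | Other $x$ |
|---|---|---|
| `work` | $f(x)$ | $0$ |
| `local` | $2\delta f(x)-2L^2$ | $0$ |
| `global` | $2L^2$ | $(1+2\delta)f(x)$ |
| $s_1$ | $\eta f(x)$ | $\eta f(x)$ |

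We now specify the labels and verify that they return exactly the same operator to the hub.

*The source labels.* The labels $s_1,\dots,s_{n+1}$ leave the ladder fixed. For $j\le n$, the label $s_j$ applies $\Gamma$ to the system and the $j$th copy of $V$, and then passes to $s_{j+1}$.

The label $s_{n+1}$ marks each copy independently with probability $\gamma$. If some copy is unmarked, it resets the marked copies to $|*\rangle$ and passes to $s_1$. If all copies are marked, it uses them to replace the fine factor by $\varphi$, resets them all, and passes to the hub.

Set
$$\Phi_{s_j,x}=\eta\gamma^{-n}f(x)\,\zeta\otimes\xi'^{\otimes(j-1)}\otimes\xi^{\otimes(n-j+1)}.$$
By Lemma S.4, the flow from $s_{n+1}$ to $s_1$ is
$$\eta\gamma^{-n}f(x)\,\zeta\otimes\big(\xi^{\otimes n}-\gamma^n|*\rangle\langle*|^{\otimes n}\big).$$
The hub supplies exactly the missing term. These operators are therefore invariant, and the source returns the reference operator $\eta f(x)\mathcal G\zeta$ to the hub.

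*The remaining labels.* The labels `local` and `global` apply the instrument $\{\Lambda_k\}$. Depending on $k$ and $x$, they choose a new position and either *keep* the reference or *reset* it to $I/N$. They then pass to the hub, as does `work`.

For each fixed $k$, we arrange that the three labels together deliver to each position $x$ the weights
$$(1+\delta)f(x)\quad\text{(keep)},\qquad\delta f(x)+2(1+\delta)xk\quad\text{(reset)}.\tag{C5}$$
These are nonnegative because $\delta f\ge8LM$. Their total is $(1+2\delta)\sum_xf(x)$, which is the total weight of the three labels.

From an inner position $x$, the label `work` sends weight $f(x)$ to $(x+k,\text{keep})$. Let `local` send
$$\delta f(x)-(1+\delta)(2xk+k^2)\quad\text{to }(x+k,\text{keep}),$$
$$\delta f(x)-2L^2+(1+\delta)(2xk+k^2)\quad\text{to }(x,\text{reset}).$$
Both weights are nonnegative, since $|2xk+k^2|\le2LM$. They sum to the weight of `local`.

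The keep demand at $x+k$ is now met exactly. The reset demand at $x$ is short by $2L^2-(1+\delta)k^2\ge0$. All other demands are untouched. The unmet demands are thus nonnegative, and their total equals the total weight of `global`. On outcome $k$, let `global` sample its destination from the normalized unmet demands. This realizes (C5).

Now sum over $k$. By Lemma S.5, the keep branches deliver $(1+\delta)f(x)\mathcal F\zeta$. By (C4), the reset branches deliver $\delta f(x)I/N$. Adding the contribution of the source and using (C3) recovers the hub operator, for every $\rho\in S$.

*Step 4: the error.* As $M\to\infty$ with the other parameters fixed,
$$\sum_xf(x)=\Theta(M^3),\qquad|\Phi_{\tt work}|=\sum_xf(x)-O(M),\qquad|\Phi_{\tt global}|=O(M).$$
Also $T_{\tt global}=O(M)$. Lemma S.6 therefore bounds the error by
$$\eta\gamma^{-n}\sum_{j=1}^{n+1}(T_{s_j}+1)+2\delta(T_{\tt local}+1)+O(1/M).$$

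The source labels act only on the system, the copies of $V$, and the fine factor. Hence $T_{s_j}$ is independent of $\eta,N,\delta,M$. Moreover, $T_{\tt local}$ is independent of $\delta$ and $M$.

Choose $r$ and $n$ large, then $\eta$ small, then $N$ large, then $\delta$ small, and finally $M$ large. The requirements of Steps 1 and 2 hold, and the error is as small as desired.

If $[\rho_*,H]=0$, omit the source and take $\eta=0$, $\zeta=I/N$ and $G=\log\rho_*$. Then $\rho^\zeta=\mathcal P(\rho)$ for $N>q$, so (C3) and (C4) hold. The rest of the argument is unchanged. ∎

## Appendix D: Typical black boxes and qubits

### 1. The threshold (Proof of Theorem 6)

**Lemma S.8.** Let $\{g_z\}$ be an algebraic family of diagonal maps on $\mathbb C^n$, of dimension $e\in\{0,1\}$. Suppose all their eigenspaces have codimension at least $k$, and $2k+e\le n$. Then, outside a proper subvariety of the Grassmannian, no $k$-dimensional subspace contains both a nonzero $X$ and some $g_zX$.

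*Proof.* The eigenspaces are among finitely many coordinate subspaces, and a generic $k$-dimensional subspace meets each of them trivially.

If $X$ is not an eigenvector of $g_z$, then $X$ and $g_zX$ span a plane. These planes form a family of dimension at most $n-1+e$. Containing a given plane is a condition of codimension $2(n-k)>n-1+e$. ∎

Hermitian matrices form a real form of the complex matrices, so a nonzero polynomial cannot vanish on an open set of Hermitian tuples. A proper subvariety therefore excludes only a null set of boxes. This applies both to the span of a box and to the span of its differences.

*Proof of part (a).* For $z\ne1$, let $n_a$ count the levels with $z^{q_i}=a$. By the Cauchy–Schwarz inequality, each eigenspace of $X\mapsto z^QXz^{-Q}$ has dimension at most
$$\sum_an_a^2=\#\{(i,j):z^{q_i-q_j}=1\}\le d^2-\kappa.$$
The eigenspaces of $[Q,\cdot\,]$ are those for $z=2$. The third map of Definition 4 has the same kernel as $[Q,\cdot\,]$, and its other eigenspaces have dimension at most $d^2/2$. All these eigenspaces thus have codimension at least $s$. Lemma S.8, with $n=d^2$ and $k=s$, shows that almost every box is rigid.

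The invertible map $X\mapsto\lambda X+(1-\lambda)\operatorname{Tr}(X)\tau$ commutes with all the maps in Definition 4. Hence $S_\lambda$ is rigid too. Almost surely it consists of full-rank states, so Theorem 5 applies. Rigidity also excludes $\tau$ from its span, since $[Q,\tau]=0$. This gives $F(\operatorname{aff}S_\lambda)>0$.

For $q_i=i$, the pairs with $p\mid i-j$ contain no two neighbors of the $d\times d$ grid. There are at most $\lceil d^2/2\rceil$ of them, so $\kappa\ge\lfloor d^2/2\rfloor$. ∎

*Proof of part (b).* If $s\ge d^2$, almost every affine hull contains $\tau$, and Theorem 3 applies. Assume $s<d^2$.

Fix $t$ such that distinct Bohr frequencies $\nu$ give distinct values $e^{i\nu t}$. On the traceless matrices, the eigenspaces of $\mathcal U_t$ have dimension at most $d-1$.

Let $\mathcal T$ be the real span of the differences of states in $S$. Its orthogonal complement among the traceless Hermitian matrices almost surely has dimension $k=d^2-s\le(d^2-1)/2$. Apply Lemma S.8 to its complexification, with $n=d^2-1$ and $e=0$. For almost every box we obtain $\mathcal T^\perp\cap\mathcal U_t\mathcal T^\perp=0$. Thus $\mathcal T+\mathcal U_t\mathcal T$ is the whole traceless Hermitian space.

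It follows that $\operatorname{aff}S$ and $\mathcal U_t(\operatorname{aff}S)$ share a Hermitian operator $Y$. For small $\lambda$, the operator $\lambda Y+(1-\lambda)\tau$ is a full-rank state. It lies in $\operatorname{aff}S_\lambda$ and in its translate. Therefore $\operatorname{clk}S_\lambda$ contains both affine spaces, and hence every state. Theorem 3 gives zero work. ∎

### 2. Qubits (Proof of Theorem 7)

Take $Q=|1\rangle\langle1|$. Under the assumptions, $\operatorname{aff}S$ contains a full-rank state.

*Case 1.* On a non-horizontal line we have $\rho_{10}=a\rho_{00}+b\rho_{11}$ for some $a,b\in\mathbb C$. The line misses the segment joining the poles exactly when $0\notin[a,b]$. In that case there is $c\in\mathbb C$ with $\operatorname{Re}(ca)>0$ and $\operatorname{Re}(cb)>0$. For $\Omega=\{0,1\}$, the operator
$$A=\operatorname{diag}(ca,cb)\otimes|1\rangle\langle1|-c\,|0\rangle\langle1|\otimes|1\rangle\langle0|$$
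satisfies Definition S.2. A single coherent state is covered by taking $a=b=\rho_{10}$. A single incoherent state commutes with $H$. Proposition S.7 and Theorem 3 now give the claim.

*Case 2.* A horizontal line through the interior of the ball contains two interior points that are related by an arbitrarily small nonzero rotation about the axis, or else it meets the axis. Either way, its clock hull is the whole horizontal plane. The minimizer on that plane is $\mathcal P(\rho)$. Theorem 3 gives the upper bound, and Theorem 5 applied to the states of the plane attains it.

*Case 3.* A remaining line is non-horizontal and meets the axis at a full-rank state. Its clock hull is therefore rotation invariant, and contains the whole axis, including $\tau$.

A non-horizontal affine space of dimension at least two contains a horizontal line through an interior point. By Case 2 its clock hull also contains a horizontal plane, so it contains every state. In both situations Theorem 3 gives zero work. ∎
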